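\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbf H}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{On the nonlocal stabilization of the three-dimensional Navier--Stokes system by a localized starting control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
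\maketitle

\begin{abstract}
We study the unforced 3D Navier--Stokes system with periodic boundary conditions. We prove that every smooth solenoidal initial velocity with zero mean can be changed inside any prescribed ball so that the solution is smooth for all time and decays exponentially. More generally, such a change can bring the solution arbitrarily close, at a prescribed positive time, to any strong solution that exists up to that time. Stabilization by a starting control was known for the normal parabolic equation, a model which keeps one component of the nonlinearity. For data in $H^1$ one impulse at a small positive time suffices, and this solves a problem posed by Fursikov and Osipova. The controls are large, and no estimate of their size is obtained.
\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{NS}
\partial_tv-\Delta v+(v,\nabla)v+\nabla p=0,\qquad \dv v=0,\qquad v|_{t=0}=v_0+u
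\end{equation}
on $\T^3=(\R/2\pi\mathbb Z)^3$. The datum $v_0$ is given and may be arbitrarily large. The \emph{starting control} $u$ is a solenoidal field supported in a given open set $\mathcal D$. Nothing acts on the fluid for $t>0$.

Stabilization near a steady state is well understood (see \cite{BLT}, \cite{F}, \cite{R}). For large data, Coron's return method \cite{C} gives exact controllability by a localized force \cite{CF}, \cite{FI}. Recent work gives approximate controllability by finitely many localized force profiles \cite{BDP} and semiglobal feedback stabilization with the least number of actuators \cite{HHLZ}. In these results on large data the force acts during an interval of time, and the fluid is driven through the control region.

Fursikov and Osipova \cite[(1.1), (1.2)]{FO} asked whether every solution can be made global and exponentially decaying by finitely many solenoidal impulses, supported in $\mathcal D$ and chosen from the current state. As a first step they considered the normal parabolic equation. It is obtained from the Helmholtz system for $\omega=\curl v$ by projecting the nonlinearity onto the direction of $\omega$, and it has an explicit solution formula. For this equation one starting control suffices \cite{FSh}, \cite{FO}. We prove that one starting control suffices for the Navier--Stokes and Helmholtz systems themselves, provided that $v_0$ is smooth (Theorem \ref{main} and Corollary \ref{stab}).

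The solution issued from $v_0$ might become singular very soon and far from $\mathcal D$. The control therefore has to set the whole fluid in rapid motion, and then to stop this motion, since nothing is known about a fast flow over a long time. We achieve this with an oscillation of frequency $\eps^{-1}$ and amplitude of order $\eps^{-2}$, supported in a toroidal shell. Its Reynolds stress drives a mean flow which displaces the fluid by an amount independent of $\eps$. We choose the oscillation so that it disappears \emph{together with the mean flow} in time $O(\eps^2|\log\eps|)$. The net effect is an almost instantaneous rearrangement of the fluid. Many rearrangements, with widely separated values of $\eps$, can be encoded in one initial datum. They spread the fluid of $\mathcal D$ finely over the torus, and then the remaining velocity can be cancelled.

The main difficulty is the exact stopping. It leads to a system with a loss of derivatives in which the mean flow must be found backward in time and the high harmonics forward. We solve it in analytic spaces whose radius increases with time.

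Several ingredients come from elsewhere. High frequency data were used to create prescribed low frequencies in \cite{BP}, \cite{CP}, \cite{P}, and Section \ref{step3} is a simple instance of that mechanism. There the amplitude is comparable with the frequency, so that the displacement of the fluid vanishes in the limit. Strong oscillations and their instability were studied in \cite{Ch}, and analyticity along the flow was used in the present scaling in \cite{CGP}. Moving a fluid by potential flows goes back to \cite{C}, \cite{GH}, and the successive enlargement of the set of controls is in the spirit of \cite{AS}. Lemma \ref{dense} adapts the method of \cite{DKSU}. We also use the Lagrangian formulation of \cite{EM}, convexity of weights as in \cite{AN}, and a good unknown as in \cite{A}.

Section 2 contains the statements and reduces them to a theorem on rearrangements. In Section 3 we construct the decaying oscillation at leading order. In Section 4 we pass from it to exact solutions.

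\section{Stabilization of the Navier--Stokes system by starting control}

\subsection{Navier--Stokes equations}

Let $V^m$ and $L^4_\sigma$ be the spaces of solenoidal fields with zero mean in $H^m(\T^3)$ and $L^4(\T^3)$, and let $\|v\|_1=\|\nabla v\|_{L^2}$. The Leray projector $\PP$ annihilates gradients and preserves constants. We write $\mathbf S_tw$ for the strong solution with datum $w$, as long as it exists.

The following facts are classical (see \cite{K}). For data in a bounded subset of $L^4_\sigma$ the solutions exist on a common interval, are unique, and are bounded in every $V^m$ at positive times. By compactness, $w_N\rightharpoonup w$ in $L^4_\sigma$ then implies $\mathbf S_tw_N\to\mathbf S_tw$ in $V^1$ for small $t>0$. The map $(t,w)\mapsto\mathbf S_tw\in V^1$ is continuous, and its domain is open in $(0,\infty)\times L^4_\sigma$. Finally, there is $r_0>0$ such that
\begin{equation}\label{small}
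\|w\|_1\le r_0\quad\Longrightarrow\quad\|\mathbf S_tw\|_1\le2\|w\|_1e^{-t}\quad\forall t\ge0 .
\end{equation}

\subsection{Statement of the main result}

\begin{theorem}\label{main}
Let $\mathcal D\subset\T^3$ be open and nonempty, and let $v_0\in V^1\cap C^\infty$. Let $T_0,\epsilon_0>0$, and let $v_1\in V^1$ be such that $\mathbf S_{T_0}v_1$ exists. Then there is a solenoidal $u\in C_0^\infty(\mathcal D)$ with zero mean such that the solution of \eqref{NS} is smooth on $[0,T_0]$ and
\[
\|\mathbf S_{T_0}(v_0+u)-\mathbf S_{T_0}v_1\|_1<\epsilon_0 .
\]
\end{theorem}

\begin{cor}\label{stab}
Let $\mathcal D\subset\T^3$ be open and nonempty.

{\rm(a)} For $v_0\in V^1\cap C^\infty$ and $T_0,\epsilon_0>0$ there is a solenoidal $u\in C_0^\infty(\mathcal D)$ such that the solution of \eqref{NS} is smooth for all $t\ge0$ and $\|v(t)\|_1\le\epsilon_0e^{-t}$ for $t\ge T_0$. Hence $\curl u$ is a stabilizing starting control for the Helmholtz system.

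{\rm(b)} For each $R>0$ there are an arbitrarily small $t_1>0$, a constant $c$, and a finite set of solenoidal fields in $C_0^\infty(\mathcal D)$ with the following property. If $v_0\in V^1$ and $\|v_0\|_1\le R$, then one impulse $\delta(t-t_1)u$, with $u$ selected from this set according to $\mathbf S_{t_1}v_0$, produces a global strong solution with $\|v(t)\|_1\le ce^{-t}$.
\end{cor}

\begin{proof}
For (a) take $v_1=0$ and use \eqref{small}. For small $t_1$ the states $\mathbf S_{t_1}v_0$ in (b) are smooth and form a compact subset of $V^1$. A control which brings one of them into the ball $\|w\|_1<r_0$ at time $1$ does so, with uniform bounds, for a neighborhood of it. Take a finite subcover.
\end{proof}

Part (b) solves the problem of \cite{FO} with one impulse.

\subsection{Statement of the main auxiliary result}

Fix $T_0,\epsilon_0,v_1$. Let $\mathcal M$ be the set of $w\in L^4_\sigma$ such that $\mathbf S_{T_0}w$ exists and $\|\mathbf S_{T_0}w-\mathbf S_{T_0}v_1\|_1<\epsilon_0$. It is open and nonempty. The facts above imply
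\begin{equation}\label{weak}
0\le t_N\to0,\quad \mathbf S_{t_N}w_N\rightharpoonup w\in\mathcal M\ \text{ in }L^4\quad\Longrightarrow\quad w_N\in\mathcal M\ \text{ for large }N .
\end{equation}

\begin{definition}
Let $v$ be a continuous field, not necessarily solenoidal, and let $\mathcal O\subset\T^3$ be open and nonempty. The pair $(v,\mathcal O)$ is \emph{controllable} if $\PP(v+F)\in\mathcal M$ for some continuous $F$ with compact support in $\mathcal O$.
\end{definition}

By mollification, $F$ can be taken smooth. Diffeomorphisms act on fields as on $1$-forms, and thus on pairs:
\[
X^*v=(\nabla X)^T(v\circ X),\qquad \Phi\cdot(v,\mathcal O)=\big((\Phi^{-1})^*v,\ \Phi(\mathcal O)\big).
\]
For a fixed pair, the set of $\Phi$ for which $\Phi\cdot(v,\mathcal O)$ is controllable is open in $C^1$. Indeed, the same $F$ works for nearby $\Phi$ after a small correction of its mean.

A \emph{shell} $\mathcal N$ is a subset of a small ball which is given, in some Cartesian coordinates, by
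\[
x=\big((R_0+r\cos\alpha)\cos y_2,\ (R_0+r\cos\alpha)\sin y_2,\ r\sin\alpha\big),\qquad r\in I\Subset(0,R_0),
\]
where $I$ is an open interval. With $y_1=\alpha+(r/R_0)\sin\alpha$ we obtain analytic coordinates $(y,r)\in\T^2\times I$ in which $dx=R_0r\,dy\,dr$ and $|\nabla r|=1$. A \emph{wave field} is a real field $\beta=\beta^1\partial_{y_1}+\beta^2\partial_{y_2}$ whose components are trigonometric polynomials in $y$ with coefficients in $C_0^\infty(I)$. Throughout the paper $n=120$.

\begin{theorem}\label{aux}
Let $\beta$ be a wave field on a shell $\mathcal N$. For all sufficiently small $a>0$ there is a volume preserving diffeomorphism $\Phi_a$ of $\T^3$, of class $H^n$, such that
\begin{equation}\label{Phi}
\Phi_a=\id+\frac{a^2}8\,\PP\dv(\beta\otimes\beta)+O(a^3)\quad\text{in }C^1
\end{equation}
and the following holds. If $v\in H^{n-1}$, $\overline{\mathcal N}\subset\Phi_a(\mathcal O)$, and $\Phi_a\cdot(v,\mathcal O)$ is controllable, then $(v,\mathcal O)$ is controllable.
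\end{theorem}

Theorem \ref{aux} is proved in Sections 3 and 4. We now deduce Theorem \ref{main} from it.

\subsection{Proof of the main result: the first step}

We show that controllability is invariant under all smooth solenoidal flows. Let $\mathcal B$ be a small open ball.

\begin{lemma}\label{Nash}
Up to a scalar matrix, every symmetric matrix $R\in C_0^\infty(\mathcal B)$ is a finite sum of matrices $\beta\otimes\beta$ with $\beta\in C_0^\infty(\mathcal B)$. The fields $\beta$ can be taken of constant direction. Alternatively, each of them can be taken compactly supported in a shell contained in $\mathcal B$ and tangent to the tori $r=\mathrm{const}$.
\end{lemma}

\begin{proof}
The tensor squares of the six vectors $e_i\pm e_j$, $i<j$, form a basis of the symmetric matrices and have sum $4\,\mathrm{Id}$. Extend these vectors from a given point to fields $\beta_1,\dots,\beta_6$, either constant or tangent to the tori of six suitably placed shells. By a partition of unity we may assume that $R$ is supported close to the point. For large $c$ we have $R+c\,\mathrm{Id}=\sum c_i\beta_i\otimes\beta_i$ near the point, with smooth $c_i>0$. Multiply by the square of a cut-off function equal to $1$ on $\supp R$.
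\end{proof}

\begin{lemma}\label{dense}
The fields $\PP\dv R$, with symmetric $R\in C_0^\infty(\mathcal B)$, and their pairwise Lie brackets span a dense subspace of $V^1\cap C^\infty$ in the $C^\infty$ topology.
\end{lemma}

\begin{proof}
Let a solenoidal distribution $\psi$ with zero mean annihilate these fields. Put $\omega=\curl\psi$ and $J=\curl\omega$. It suffices to show that $J=0$.

The symmetric gradient of $\psi$ vanishes in $\mathcal B$, so $\omega$ equals a constant $\omega_0$ there. The bracket of solenoidal fields is $\pm\curl(\Xi\times\Xi')$, so $\jb{\omega,\Xi\times\Xi'}=0$ for any two fields of the form $\PP\dv R$. Among these are $\Delta\zeta$ with solenoidal $\zeta\in C_0^\infty(\mathcal B)$. Hence $\curl(\omega_0\times\Delta^2\zeta)=0$ for all such $\zeta$, which forces $\omega_0=0$. Outside $\mathcal B$ we have $\PP\dv R=-\nabla h$. Therefore
\begin{equation}\label{JJ}
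\jb{J,h\nabla h'}=0\qquad\text{if }\ \Delta h=\dv\dv R,\quad\Delta h'=\dv\dv R' .
\end{equation}
Let $\mathcal U$ be the component of $\T^3\setminus\supp J$ containing $\mathcal B$, and let $G$ be the Green function of $\T^3$. The kernel $\jb{J,\nabla^2G(\cdot-x')\nabla\nabla^2G(\cdot-x'')}$ is harmonic on $\mathcal U\times\mathcal U$ and vanishes on $\mathcal B\times\mathcal B$. So \eqref{JJ} holds for $R,R'\in C_0^\infty(\mathcal U)$.

Suppose that $J\ne0$, and take a small ball in $\mathcal U$ which touches $\supp J$. After a similarity it is $\{|x|<1\}$, the chart contains $\{|x|<4\}$, and $e_1\in\supp J$. Identity \eqref{JJ} holds whenever $\Delta h,\Delta h'$ are supported in this ball and orthogonal to affine functions.

Fix a real vector $k\perp e_1$, put $z=\lambda e_1+\ii k$, and let $\lambda\to+\infty$. With respect to the bilinear product on $\mathbb C^3$, the plane $z^\perp$ has an orthonormal basis which is $O(1/\lambda)$-close to a real one. For a vector $e$ of this basis put
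\[
\zeta_\pm=\tfrac12\big(z\pm\ii\sqrt{z\cdot z}\,e\big),\qquad H_\pm=|x|^{-1}e^{\zeta_\pm\cdot(x^*-e_1)},\qquad x^*=x/|x|^2 .
\]
Then $\zeta_\pm\cdot\zeta_\pm=0$ and $\mathrm{Re}\,\zeta_\pm=\lambda e_1/2+O(1)$. The functions $H_\pm$ are harmonic for $x\neq0$. With all derivatives they are $O(e^{-\lambda/5})$ for $2\le|x|\le3$ and $O(e^{\lambda/100})$ for $|x|\ge0.99$. Let $\chi\in C_0^\infty(0<|x|<3)$ equal $1$ for $1/2\le|x|\le2$. The part of $\Delta(\chi H_\pm)$ in $|x|\ge2$ is $O(e^{-\lambda/5})$. So are the moments of order $0$ and $1$ of the other part, because the total moments vanish. Thus \eqref{JJ} applies to functions that differ from $\chi H_\pm$ by $O(e^{-\lambda/5})$ in $C^\infty$, and
\[
\jb{J,\chi^2(H_-\nabla H_+-H_+\nabla H_-)}=O(e^{-\lambda/6}).
\]
Define a compactly supported distribution on $\R^3$ by $\jb{J^*,\varphi}=\jb{J,\chi^2|x|^{-2}(\nabla x^*)^T\varphi(x^*)}$. The left side above equals $\ii\sqrt{z\cdot z}\,\jb{e\cdot J^*,e^{z\cdot(x-e_1)}}$. Using both basis vectors, we get
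\[
\jb{\curl J^*,e^{\lambda x_1+\ii k\cdot x}}=O(e^{5\lambda/6})\quad\text{for every }k .
\]
By the Phragm\'en--Lindel\"of and Paley--Wiener theorems in the variable $x_1$, it follows that $\curl J^*=0$ for $x_1>5/6$. Also $\dv(|x|^{-2}J^*)=0$ near $e_1$, since $\dv J=0$. So $J^*$ is analytic near $e_1$. It vanishes for $|x|>1$, and hence near $e_1$. This contradicts $e_1\in\supp J$.
\end{proof}

\begin{proposition}\label{inv}
Let $\Xi\in V^1\cap C^\infty$ have flow $e^{t\Xi}$, and let $v\in H^{n-1}$. Then $e^{t\Xi}\cdot(v,\mathcal O)$ is controllable either for all $t$ or for none.
\end{proposition}

\begin{proof}
Fix $\mathcal B$. Let $\mathcal C$ be the set of $\Xi\in V^1\cap C^\infty$ with the following property: if a pair $(v,\mathcal O)$ with $v\in H^{n-1}$ is not controllable, and $\overline{\mathcal B}\subset e^{t\Xi}(\mathcal O)$ for $0\le t\le t_1$, then $e^{t_1\Xi}\cdot(v,\mathcal O)$ is not controllable. Since controllability is an open condition, $\mathcal C$ is a closed cone.

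If $\Psi_h=\id+h\Xi+o(h)$ in $C^1$, then the iterates $\Psi_h^{[t/h]}$ converge to $e^{t\Xi}$ in $C^1$, uniformly for $0\le t\le t_1$. In particular the condition on $\overline{\mathcal B}$ holds at all intermediate steps when $h$ is small. Applied to products and commutators of flows, this shows that $\mathcal C$ is convex and that $\mathcal C\cap(-\mathcal C)$ is a Lie algebra. Applied to $\Phi_a$, it shows that $\PP\dv(\beta\otimes\beta)\in\mathcal C$ for every wave field on a shell in $\mathcal B$. By approximation and Lemma \ref{Nash}, $\pm\PP\dv R\in\mathcal C$. By Lemma \ref{dense}, $\mathcal C=V^1\cap C^\infty$.

The ball was arbitrary, so the set of $t$ for which $e^{t\Xi}\cdot(v,\mathcal O)$ is not controllable is open. It is also closed.
\end{proof}

\subsection{Proof of the main result: the second step}

\begin{proposition}\label{all}
Every pair $(v,\mathcal O)$ with smooth $v$ is controllable.
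\end{proposition}

\begin{proof}
We may assume that $\mathcal O$ is a product of arcs and full circles, and use induction on the number of arcs. For $\mathcal O=\T^3$ take $F=w-v$ with a smooth $w\in\mathcal M$.

Let $\mathcal O=\mathcal I\times Q$, where $\mathcal I$ is an arc, and let $Q'\Subset Q$ be a product of the same type as $Q$. Take $\varrho\in C_0^\infty(\mathcal I)$ with $\varrho\ge0$ and $\int\varrho=1$, and $\chi\in C_0^\infty(Q)$ equal to $1$ on $Q'$. The first component of $v$ has the form $\varrho(x_1)c(x_2,x_3)+\partial_1\varphi$. After subtracting from $v$ a gradient and a field supported in $\mathcal O$, we may therefore assume that this component vanishes on $\T\times\supp\chi$. Put
\[
\Psi_N(x)=x+\pi\chi(x_2,x_3)\sin(Nx_2)\,e_1 .
\]
Up to a translation, this is the time one map of a field in $V^1\cap C^\infty$. To remove the translation, choose $\chi$ so that $\int\chi\sin(Nx_2)=0$ for all $N$: it suffices to measure $x_2$ from the center of $Q$ and to take $\chi$ even in $x_2$.

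We have $(\Psi_N^{-1})^*v=v\circ\Psi_N^{-1}$. These fields are bounded and converge weakly to a smooth field $\bar v$. Likewise $\varrho_N=\varrho(x_1-\pi\sin Nx_2)$ converges weakly to a smooth function $\bar\varrho(x_1)>0$. By induction, $\PP(\bar v+F)\in\mathcal M$ for some $F\in C_0^\infty(\T\times Q')$. Take $\vartheta\in C_0^\infty(\T\times Q')$ with $\int\vartheta=1$, and put $F_N=(F+c_N\vartheta)\varrho_N/\bar\varrho$. Here the vectors $c_N\to0$ are chosen so that $v\circ\Psi_N^{-1}+F_N$ has zero mean. Then $\supp F_N\subset\Psi_N(\mathcal O)$ and
\[
\PP(v\circ\Psi_N^{-1}+F_N)\rightharpoonup\PP(\bar v+F)\quad\text{in }L^4 .
\]
By \eqref{weak}, $\Psi_N\cdot(v,\mathcal O)$ is controllable for large $N$. Apply Proposition \ref{inv}.
\end{proof}

\subsection{Proof of the main result: the third step}\label{step3}

It remains to replace $\PP F$ by a solenoidal field supported in $\mathcal D$. We may assume that $\mathcal D$ is a small ball. Let $\mathcal W$ be the set of $w\in V^1\cap C^\infty$ such that $w+u\in\mathcal M$ for some solenoidal $u\in C_0^\infty(\mathcal D)$.

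\begin{lemma}\label{sol}
Let $\beta=\varrho e$, where $\varrho\in C_0^\infty(\mathcal D)$ and $e$ is a unit vector. If $w-\PP\dv(\beta\otimes\beta)\in\mathcal W$, then $w\in\mathcal W$.
\end{lemma}

\begin{proof}
Absorbing $u$ into $w$, assume that $w-\PP\dv(\beta\otimes\beta)\in\mathcal M$. For a unit vector $e'\perp e$ put
\[
U=e^{-N^2t}\curl\big(2\varrho\sin(Ne'\cdot x)\,e\times e'\big)=e^{-N^2t}\big(2N\beta\cos(Ne'\cdot x)+O(1)\big).
\]
Both $\partial_tU-\Delta U$ and $(U,\nabla)U$ are $O(N^2e^{-N^2t})$. Let $v=\mathbf S_t(w+U(0))$ and $f(t)=\|v-U\|_{L^4}$. Duhamel's formula gives
\[
f(t)\le C+C\int_0^t(t-t')^{-1/2}Ne^{-N^2t'}f\,dt'+C\int_0^t(t-t')^{-7/8}f^2\,dt' .
\]
In the variable $N^2t'$ the first kernel does not depend on $N$. The half-line splits into finitely many intervals over each of which its integral is small, uniformly in $t$. Hence, for large $N$, $v$ exists on $[0,1/N]$ and $f\le C$ there. For a smooth solenoidal $\varphi$,
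\[
\int\big(v(1/N)-v(0)\big)\cdot\varphi=\int_0^{1/N}\!\!\int(v\otimes v:\nabla\varphi+v\cdot\Delta\varphi)\longrightarrow\int\beta\otimes\beta:\nabla\varphi .
\]
So $v(1/N)\rightharpoonup w-\PP\dv(\beta\otimes\beta)$ in $L^4$, and $w+U(0)\in\mathcal M$ for large $N$ by \eqref{weak}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{main}]
By Proposition \ref{all}, $v_0+\PP F\in\mathcal M$ for some $F\in C_0^\infty(\mathcal D)$, and then $\int F=0$. Hence $F=\dv(M-R)$ with $M,R\in C_0^\infty(\mathcal D)$, where $M$ is antisymmetric and $R$ is symmetric. The field $\dv M$ is solenoidal, so $v_0-\PP\dv R\in\mathcal W$. Lemmas \ref{Nash} and \ref{sol} give $v_0\in\mathcal W$.
\end{proof}

\section{The profile system}

From now on $\mathcal N$ and $\beta$ are fixed. We write $\partial_j=\partial_{y_j}$ and sum over repeated indices with values $1,2$.

\subsection{Derivation of the profile system}\label{deriv}

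If $u$ solves
\begin{equation}\label{NSe}
\partial_tu+(u,\nabla)u+\nabla p=\eps^2\Delta u,\qquad\dv u=0,
\end{equation}
then $\eps^{-2}u(t/\eps^2,x)$ solves the equations in \eqref{NS}. We describe $u$ by the flow $X(t,x)$ of its mean part and by a tangential oscillation $b=b^j(t,x,\theta)\partial_j$ supported in $\mathcal N$. The variable $\theta\in\T$ will be set equal to $r(x)/\eps$. Let $\Pi$ be the average over $\theta$, and let $\partial_\theta^{-1}f$ be the primitive of $(1-\Pi)f$ with zero average. We require $\Pi b=0$ and put
\begin{equation}\label{B}
B^j=b^j+\eps r^{-1}\partial_r(r\partial_\theta^{-1}b^j),\qquad B^0=-\partial_\theta^{-1}\partial_jb^j,\qquad\mathcal T=B^j\partial_j+B^0(\partial_\theta+\eps\partial_r).
\end{equation}
For every $b$, the field $B^j\partial_j+\eps B^0\partial_r$ is solenoidal after the substitution $\theta=r/\eps$.

Let $A$ be the cofactor matrix of $\nabla X$. Suppose that $\det\nabla X=1$ and that the velocity at the point $X(t,x)$ is $(\partial_t+\mathcal T)X$. Then the material derivative is $\partial_t+\mathcal T$, the gradient is $\nabla_\eps=A(\nabla+\eps^{-1}\nabla r\,\partial_\theta)$, and \eqref{NSe} follows from
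\begin{equation}\label{R}
\mathcal R+\nabla_\eps p=0,\qquad \mathcal R:=(\partial_t+\mathcal T-\eps^2\nabla_\eps\cdot\nabla_\eps)(\partial_t+\mathcal T)X .
\end{equation}

For a solenoidal $\Omega$ with zero mean define $w=\mathcal K(X)\Omega$ by
\[
\curl(\nabla X^Tw)=\Omega,\qquad\dv(A^Tw)=0,\qquad\int w\det\nabla X\,dx=0 .
\]
The first two left sides equal $\sum_{i=1}^3\nabla w^i\times\nabla X^i$ and $A:\nabla w$, so they contain only first derivatives. By a Neumann series, $\mathcal K(X):V^{\nu-1}\to H^\nu$ is defined and holomorphic for complex $X$ close to $\id$ in $H^\nu$. Here and below $10\le\nu\le n$.

Let $(\gamma^{ij})$ be the inverse of the matrix $(\partial_iX\cdot\partial_jX)$, and put $\mathcal R_j=\partial_jX\cdot\mathcal R$, $\mathcal R_r=\partial_rX\cdot\mathcal R$. Elimination of $p$ from \eqref{R} gives a system $\mathcal G_\eps(Z)=0$ for $Z=(X,\Omega,b)$:
\begin{equation}\label{Ge}
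\begin{gathered}
\partial_tX-\mathcal K(X)\Omega=0,\qquad
\partial_t\Omega+\curl\big[\nabla X^T\big(\Pi\mathcal T^2X-\eps^2(A\nabla)^2\partial_tX\big)\big]=0,\\
\gamma^{ij}\big[(1-\Pi)\mathcal R_j+\eps\partial_\theta^{-1}(\partial_r\mathcal R_j-\partial_j\mathcal R_r)\big]=0 .
\end{gathered}
\end{equation}
It is polynomial in $\eps$ and contains at most one time derivative and four space derivatives of the unknowns.

Conversely, a formal power series in $\eps$ which solves \eqref{Ge} and has $\det\nabla X=1$ solves \eqref{R}. Indeed, the first two equations give $\curl(\nabla X^T\Pi\mathcal R)=0$, so $\Pi\mathcal R=A(c-\nabla\Pi p)$ for some function $\Pi p$ and some vector $c(t)$. Since $\int\Pi\mathcal R\,dx=0$, we have $c=0$. The third equation allows us to take $(1-\Pi)p=-\eps(\partial_\theta+\eps\partial_r)^{-1}(1-\Pi)\mathcal R_r$.

At $\eps=0$ we obtain the \emph{profile system} $\mathcal G(Z)=0$:
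\begin{gather}
\partial_tX-\mathcal K(X)\Omega=0,\label{P1}\\
\partial_t\Omega+\curl\big[\nabla X^T\partial_j\big(\Pi(b^jb^l)\partial_lX\big)\big]=0,\label{P2}\\
\partial_tb^i-g\partial_\theta^2b^i+(1-\Pi)\big[b^j\partial_jb^i+B^0\partial_\theta b^i+\gamma^{ii'}\partial_{i'}X\cdot(b^jb^l\partial_j\partial_lX+2b^j\partial_j\partial_tX)\big]=0,\label{P3}
\end{gather}
where $g=|A\nabla r|^2=|\partial_1X\times\partial_2X|^2/(R_0r)^2$. Note that \eqref{P3} contains no derivatives in $r$, and that $g=1$ for $X=\id$. We look for a solution which tends to $Z_*=(\id,0,0)$ as $t\to\infty$.

\subsection{Function spaces and the linearized problem}

Take intervals $I_0\Subset I_1\Subset I$ with $\supp\beta\subset\{r\in I_0\}$, and $\chi\in C_0^\infty(I)$ equal to $1$ on $I_1$. The fields $Y_j=\chi(r)\partial_j$ commute and generate volume preserving maps $\tau_s$ of $\T^3$, $s\in\R^2$. We write $f_s=f\circ\tau_s$ for functions and for $X$, whereas $\Omega_s$ denotes the pull-back of the vector field $\Omega$. Then
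\begin{equation}\label{equiv}
(\mathcal K(X)\Omega)_s=\mathcal K(X_s)\Omega_s .
\end{equation}
The map $s\mapsto\tau_s-\id\in C^\infty(\T^3)$ extends holomorphically to small complex $s$. Fix $\rho_0\in(0,1/3)$ so small that, for complex $|s|\le5\rho_0$, this extension stays well inside the domain of $\mathcal K$, and the metric pulled back by $\tau_s$ is close to the flat one. We also require that the shell coordinates and the matrix $(\gamma^{ij})$ for $X=\id$ be holomorphic for $|\mathrm{Im}\,y|\le5\rho_0$. Constants may depend on these choices. Put
\[
\rho(t)=\rho_0(2-e^{-t/2}),\qquad K_\ell=\{\dist(r,I_0)\le(\tfrac32-\ell)\dist(I_0,\partial I_1)\},\qquad1\le\ell\le\tfrac32 .
\]
Let $\xi=(k,m)\in\mathbb Z^2\times\mathbb Z$ be the frequency dual to $(y,\theta)$, and $\jb k=(1+|k|^2)^{1/2}$. Consider functions $b(t,y,r,\theta)$, and functions $f(t,x)$ such that $f_s(t)$ extends holomorphically to $|\mathrm{Im}\,s|<\ell\rho(t)$. We set
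\begin{align*}
|f|_{\ell,\nu}&=\sup_{t\ge0}\,e^{\ell t/2}\sup_{s\in\R^2,\ |s|<\ell\rho(t)}\|f_{\ii s}(t)\|_{H^\nu(\T^3)},\\
|b|_{\ell,\nu}&=\sup_{t\ge0}\,e^{\ell t/2}\sum_\xi e^{\ell(\rho(t)|k|+|m|)}\|\hat b(t,\xi)\|_{H^\nu(I_1)} .
\end{align*}
Let $\mathcal Y_{\ell,\nu}$ be the space of triples with finite norm $|X|_{\ell,\nu}+|\Omega|_{\ell,\nu-1}+|b|_{\ell,\nu}$ such that $\dv\Omega=0$, $\Pi b=0$, and $\Omega,b$ are supported in $K_\ell$. Let $\mathcal Y^1_{\ell,\nu}$ be the space of $Z$ with $Z,\partial_tZ\in\mathcal Y_{\ell,\nu}$. For fixed $t,\ell$ we also use the Banach algebras $\mathbf A^1,\mathbf A^2,\mathbf A^3$ with norms
\[
\|f\|_{\mathbf A^i}=\sum_\xi e^{\ell(\rho(t)|k|+|m|)+i|\xi|^{2/3}}\|\hat f(\xi)\|_{H^n(I_1)},
\]
where the norm of $H^n(I_1)$ is scaled to be submultiplicative. Derivatives in $(y,\theta)$ map $\mathbf A^{i+1}$ to $\mathbf A^i$.

We call a real triple $Z$ \emph{$\delta$-small at level $\ell$} if $\|Z-Z_*\|_{\mathcal Y^1_{\ell,n}}\le\delta$ and if $X-\id$, $\partial_tX$, $b$, $\partial_tb$ have norms at most $\delta e^{-t/2}$ in $\mathbf A^3$.

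\begin{proposition}\label{lin}
There are $\delta,C>0$ with the following property. Let $Z$ be $\delta$-small at level $\ell$, and let $h>0$, $[\ell-h,\ell+h]\subset[1,3/2]$. Then for each $f\in\mathcal Y_{\ell+h,\nu}$ the equation $D\mathcal G(Z)Z'=f$ has a solution with
\[
\|Z'\|_{\mathcal Y^1_{\ell-h,\nu}}\le e^{C/h}\|f\|_{\mathcal Y_{\ell+h,\nu}} .
\]
\end{proposition}

No initial condition is imposed on $Z'$. The essential point is that $\delta$ does not depend on $h$.

\subsection{A right inverse of the scalar operator}

Let $Z$ be $\delta$-small at level $\ell$. We first treat the operator $L=\partial_t-g\partial_\theta^2+b^j\partial_j$. Introduce
\begin{gather*}
W(t,\xi)=\jb k^{-3/4}\exp\Big[\ell\Big(\frac t2+\rho(t)\jb k+\sqrt{m^2+\jb k}-\sqrt{\jb k}\Big)\Big],\\
\kappa=\partial_t\log W=\ell\big(\tfrac12+\rho'(t)\jb k\big),\qquad\mu=\sqrt\kappa+\dist\big(m^2,[\kappa/2,2\kappa]\big).
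\end{gather*}
Harmonics with $m^2<\kappa$ have to be found backward in time, and those with $m^2>\kappa$ forward. The function $\mu$ measures the resulting gain. Directly from the definitions,
\begin{equation}\label{km}
\tfrac12\le\kappa\le\jb k,\qquad e^{-t/2}\jb k\le C\kappa,\qquad \jb m+\kappa/\jb m\le C\mu\le C'(m^2+\kappa),
\end{equation}
and $\mu\asymp m^2+\kappa$ if $m^2\notin[\kappa/4,4\kappa]$. The term $b^j\partial_j$ has size $\delta\kappa$, which exceeds $\mu$ when $m^2\asymp\kappa$ is large. We remove its dependence on $\theta$ in that zone by a complex phase.

For real $\xi$ with $\kappa/8\le m^2\le8\kappa$, the function $k\cdot b/(gm^2)$ is $O(\delta)$ in $\mathbf A^2$. The equation
\[
2d=-(1-\Pi)\big(d^2+\ii k\cdot b/(gm^2)\big)
\]
therefore has a small solution $d\in\mathbf A^2$, which depends holomorphically on that function. The expression $gm^2(1+d)^2+\ii k\cdot b$ is then independent of $\theta$. Take $\psi\in C_0^\infty(1/8,8)$ equal to $1$ on $[1/4,4]$, and put
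\begin{gather*}
\sigma_\xi=\psi(m^2/\kappa)\,m\,\partial_\theta^{-1}d,\qquad
p_\xi=\psi(m^2/\kappa)\big(gm^2(1+d)^2+\ii k\cdot b-m^2\big),\\
E_\xi=e^{\ii(k\cdot y+m\theta+\sigma_\xi)} .
\end{gather*}
The chain rule and \eqref{km} give the following bounds in $\mathbf A^2$:
\begin{equation}\label{sym}
\begin{gathered}
\|\sigma_\xi\|+\|\partial_t\sigma_\xi\|+\jb k\|\partial_k\sigma_\xi\|\le C\delta\sqrt\kappa,\qquad\|\partial_m\sigma_\xi\|\le C\delta,\\
\|p_\xi\|+\|\partial_tp_\xi\|+\jb k\|\partial_kp_\xi\|\le C\delta\kappa .
\end{gathered}
\end{equation}
We have $LE_\xi=\big(g(m+\partial_\theta\sigma_\xi)^2+\ii k\cdot b+\ii L\sigma_\xi\big)E_\xi$. Considering separately the zone $\kappa/4\le m^2\le4\kappa$ and its complement, we get
\begin{equation}\label{LE}
LE_\xi=(m^2+p_\xi+e_\xi)E_\xi,\qquad\|e_\xi\|_{\mathbf A^1}\le C\delta\mu .
\end{equation}

We have $|\partial_m\log W|\le\ell$ everywhere, and $|\partial_m\log W|\le\ell\sqrt{8/9}$ where $\sigma_\xi\ne0$. For small $\delta$ it follows that
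\[
|\partial_m\log W|+\|\partial_m\sigma_\xi\|\le\ell,\qquad|\partial_k\log W|+\|\partial_k\sigma_\xi\|\le\ell\rho+C\jb k^{-1/2}.
\]
Integrating, we obtain for $q=(q_y,q_\theta)\in\mathbb Z^3$
\begin{equation}\label{key}
\frac{W(\xi+q)}{W(\xi)}\,e^{\|\sigma_{\xi+q}-\sigma_\xi\|}\le e^{\ell(\rho|q_y|+|q_\theta|)+C|q|^{1/2}},\qquad\|\sigma_{\xi+q}-\sigma_\xi\|\le C\delta|q| .
\end{equation}

For sequences $c=(c_\xi(t,r))$ put
\[
\|c\|^2=\int_0^\infty\sum_\xi W^2\sum_{i=0}^\nu\jb k^{2(\nu-i)}\|\partial_r^ic_\xi\|^2_{L^2(I_1)}\,dt .
\]
We use finitely many weights $\varpi(t,\xi)$ formed from $\kappa,\mu,\jb k,\jb m$. All of them satisfy $\varpi(\xi+q)\le C\jb q^{10}\varpi(\xi)$. Let $\HH(\varpi)$ be the Banach space of functions $\sum c_\xi E_\xi$, normed by the infimum of $\|\varpi c\|$ over all representations. Let $\HH_0(\varpi)$ be the space of functions independent of $\theta$, normed by $\|\varpi c\|$ for their ordinary Fourier coefficients. Since $\sigma_{(k,0)}=0$, it is contained in $\HH(\varpi)$.

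\begin{lemma}\label{calc}
Let $\delta$ be small.

{\rm(a)} If $\|f_\xi(t)\|_{\mathbf A^1}\le1$ for all $t,\xi$, then $\|\sum c_\xi f_\xi E_\xi\|_{\HH(\varpi)}\le C\|\varpi c\|$.

{\rm(b)} The following operators are bounded:
\[
\partial_j:\HH(\varpi)\to\HH(\varpi/\jb k),\qquad\partial_\theta^{\pm1}:\HH(\varpi)\to\HH(\varpi\jb m^{\mp1}),\qquad\Pi:\HH(\varpi)\to\HH_0(\varpi).
\]
\end{lemma}

\begin{proof}
(a) For $\|f\|_{\mathbf A^1}\le1$ write
\[
fE_\xi=\sum_q\hat f(q)E_{\xi+q}+\sum_qf^{(q)}E_{\xi+q},\qquad f^{(q)}=\hat f(q)\big(e^{\ii(\sigma_\xi-\sigma_{\xi+q})}-1\big).
\]
Let $\mathsf b(q)=\jb q^{-2n}$. By \eqref{key}, and because of the factor $e^{|q|^{2/3}}$ in the norm of $\mathbf A^1$,
\[
\frac{W(\xi+q)}{W(\xi)}\|\hat f(q)\|_{H^n}\le C\mathsf b(q),\qquad\frac{W(\xi+q)}{W(\xi)}\|f^{(q)}\|_{\mathbf A^1}\le C\delta\,\mathsf b(q).
\]
Expand each $f^{(q)}E_{\xi+q}$ in the same way, and continue. Since $\mathsf b*\mathsf b\le C\mathsf b$ and $|E_\xi|\le CW(\xi)$, the remainders tend to zero uniformly. We obtain $fE_\xi=\sum M_qE_{\xi+q}$ with $W(\xi+q)\|M_q\|_{H^n}\le C\mathsf b(q)W(\xi)$. Functions in $H^n(I_1)$ are multipliers of $H^i(I_1)$ for $0\le i\le n$, so Young's inequality proves (a).

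(b) The claims on $\partial_j$ and $\partial_\theta$ follow from (a) and \eqref{sym}. Next, $\Pi E_\xi=\sum\widehat{e^{\ii\sigma_\xi}}(q)E_{\xi+q}$, where the sum is over $q$ with $q_\theta=-m$. For these $q$ we have $\sigma_{\xi+q}=0$, so \eqref{key} bounds the coefficients as in (a). Finally, for $m\ne0$,
\[
E_\xi=\partial_\theta\big(E_\xi/(\ii m)\big)-m^{-1}(\partial_\theta\sigma_\xi)E_\xi,\qquad\|m^{-1}\partial_\theta\sigma_\xi\|_{\mathbf A^1}\le C\delta .
\]
By (a) and iteration, each $f\in\HH(\varpi)$ equals $\partial_\theta f_1+f_0$, with $f_1$ bounded in $\HH(\varpi\jb m)$ and $f_0$ independent of $\theta$. Then $\partial_\theta^{-1}f=(1-\Pi)f_1$.
\end{proof}

\begin{lemma}\label{right}
If $\delta$ is small, then for each $f\in\HH(1/\mu)$ there is a solution of $Lw=f$ with $\|w\|_{\HH(1)}\le C\|f\|_{\HH(1/\mu)}$.
\end{lemma}

\begin{proof}
\emph{Reduction.} In this proof $q=(q_y,0)$. We have $p_\xi E_\xi=\sum_q\hat p_\xi(q)E_{\xi+q}+e'_\xi E_\xi$, where
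\[
e'_\xi=\sum_q\hat p_\xi(q)e^{\ii q_y\cdot y}\big(1-e^{\ii(\sigma_{\xi+q}-\sigma_\xi)}\big).
\]
By \eqref{sym}, $\|\sigma_{\xi+q}-\sigma_\xi\|\le C\min(|q|^{1/2},\jb q^2\jb k^{-1/2})$. Thus $\|e'_\xi\|_{\mathbf A^1}\le C\delta\kappa\jb k^{-1/2}\le C\delta\mu$. By Lemma \ref{calc}(a), the terms $e_\xi$ and $e'_\xi$ contribute at most $C\delta\|c\|$ to $L\sum c_\xi E_\xi$ in $\HH(1/\mu)$, and they can be removed by iteration. After multiplication of the coefficients by $W$, it remains to solve
\begin{equation}\label{model}
\mathcal Lc:=(\partial_t+m^2-\kappa+\mathsf P)c=f,\qquad\|c\|\le C\|f/\mu\|,
\end{equation}
where the norms no longer contain $W$. The matrix $\mathsf P$ has entries $\mathsf P_{\xi+q,\xi}=\pi_q(t,\xi,r)=\hat p_\xi(q)W(\xi+q)/W(\xi)$. From \eqref{sym}, \eqref{key} and $|\partial_k^2\log W|\le C/\jb k$ we get, in $H^n(I_1)$,
\begin{equation}\label{pi}
\|\pi_q\|+\|\partial_t\pi_q\|+\jb k\|\partial_k\pi_q\|\le C\delta\kappa\,\mathsf b(q).
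\end{equation}
Using a fixed extension operator, we may let $r$ range over $\R$.

\emph{An estimate for the adjoint.} Here norms are those of $L^2(dt\,dr;\ell^2)$. Let $\varphi$ be smooth, with finitely many components, and compactly supported in $t>0$. Split $\mathsf P^*=\mathsf P_1+\mathsf P_2$ into symmetric and antisymmetric parts. Both satisfy \eqref{pi}, with $\mathsf b(q)$ replaced by $\jb q^2\mathsf b(q)$. Put $\mathsf S=m^2-\kappa+\mathsf P_1$. Then $\mathcal L^*=\mathsf S+(\mathsf P_2-\partial_t)$, and
\[
\|\mathcal L^*\varphi\|^2\ge\|\mathsf S\varphi\|^2+\big((-\partial_t\kappa+\partial_t\mathsf P_1-[\kappa,\mathsf P_2]+[\mathsf P_1,\mathsf P_2])\varphi,\varphi\big).
\]
The entries are scalars, so in each commutator one factor is replaced by its increment in $k$. The derivatives $\partial_k\kappa$ and $\partial_k\pi_q/\mathsf b(q)$ are bounded. Hence the last three operators contribute $O(\delta)\|\sqrt\kappa\,\varphi\|^2$. Since $-\partial_t\kappa=(\kappa-\ell/2)/2$,
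\begin{equation}\label{Carl}
\|\mathcal L^*\varphi\|^2\ge\|\mathsf S\varphi\|^2+\tfrac12\|(\kappa-\ell/2)^{1/2}\varphi\|^2-C\delta\|\mu\varphi\|^2 .
\end{equation}
The weight $\varpi=\mu/(m^2+\kappa)$ is bounded, and
\[
\mu\le C\big(\varpi|m^2-\kappa|+(\kappa-\ell/2)^{1/2}\big).
\]
Indeed, if $m^2\notin[\kappa/2,2\kappa]$ or $\kappa\le7/8$, then $|m^2-\kappa|\ge c(m^2+\kappa)$, because $m$ is an integer. Otherwise $\mu=\sqrt\kappa$ and $\kappa-\ell/2\ge\kappa/7$. By \eqref{pi} we also have $\|\varpi(m^2-\kappa)\varphi\|\le C\|\mathsf S\varphi\|+C\delta\|\mu\varphi\|$. Together with \eqref{Carl}, this gives $\|\mu\varphi\|\le C\|\mathcal L^*\varphi\|$ for small $\delta$. By duality, \eqref{model} is solvable with $L^2$ norms in $r$.

\emph{Derivatives in $r$.} The operator $\Lambda=(\jb k+\partial_r)^\nu$ is an isomorphism from the space with the required norm onto $L^2(dt\,dr;\ell^2)$. It commutes with $\partial_t+m^2-\kappa$ and with $\mu$. In each term of $[\Lambda,\mathsf P]$, either a derivative falls on $\pi_q$ or a factor $\jb k$ is replaced by its increment. The order in $(\jb k,\partial_r)$ thus drops by at least one, and this compensates the factor $\kappa\le\jb k$ in \eqref{pi}. (If all derivatives fall on $\pi_q$, estimate $c$ in $L^\infty(dr)$.) So $\Lambda\mathsf P\Lambda^{-1}-\mathsf P$ has norm $O(\delta)$ in $L^2$, and it too is removed by iteration.
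\end{proof}

\subsection{Solvability of the linearized system}

\begin{proof}[Proof of Proposition \ref{lin}]
Define a space $\mathbf B$ of functions on the whole torus by
\[
\|w\|_{\mathbf B}^2=\int_0^\infty e^{\ell t}\int_{|s|<\ell\rho(t)}\|w_{\ii s}(t)\|^2_{H^\nu(\T^3)}\,ds\,dt .
\]
We have $e^{\ell t}\int_{|s|<\ell\rho}e^{2k\cdot s}ds\asymp W(t,k,0)^2$. So restriction to $r\in I_1$ maps $\mathbf B$ to $\HH_0(1)$, and the two norms are equivalent for functions supported in $K_\ell$. The operator $w\mapsto\int_t^\infty w$ is bounded in $\mathbf B$, by Hardy's inequality for each fixed $s$. It is also bounded as a map
\begin{equation}\label{Hardy}
\HH_0(1/\kappa)\to\HH_0(1)\qquad\text{and}\qquad\HH_0(1)\to\HH_0(\kappa).
\end{equation}
To see this, multiply $\partial_tc=-w$ by $\kappa^{\mp1}W^2\bar c$, integrate, and use $\partial_t\log(\kappa^{\mp1}W^2)\ge\kappa$.

We seek $\partial_tX'\in\mathbf B$ with $X'=-\int_t^\infty\partial_tX'$, and $b'\in\HH(1)$. We seek $\Omega'$, solenoidal and supported in $K_\ell$, with components in $\HH_0(1)$, where $\nu$ is replaced by $\nu-1$. Let $\mathsf N$ be the sum of these three norms. By \eqref{km} and \eqref{Hardy}, the functions
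\begin{equation}\label{terms}
e^{-t/2}\partial_jX',\qquad e^{-t}\partial_j\partial_lX',\qquad e^{-t/2}\partial_j\partial_tX'
\end{equation}
are $O(\mathsf N)$ in $\HH_0(1/\kappa)\subset\HH(1/\mu)$. We consider the three equations in turn.

By \eqref{equiv}, the linearization of \eqref{P1} is $\partial_tX'-\mathcal K(X)\Omega'+O(\delta\mathsf N)$ in $\mathbf B$, and $\Omega'\mapsto\mathcal K(X)\Omega'$ is bounded into $\mathbf B$.

The nonlinear term of \eqref{P2} is $\sum_i\nabla G^i\times\nabla X^i$ with $G=\partial_j(\Pi(b^jb^l)\partial_lX)$. By Lemma \ref{calc} and \eqref{terms}, the variation of $G$ is $O(\delta\mathsf N)$ in $\HH_0(1/\kappa)$. By \eqref{key}, multiplication by $\nabla X$ or $\nabla G$ is bounded in the spaces $\HH_0$ of order $\nu-1$, with norm $O(1)$ or $O(\delta)$ respectively. So the linearization of \eqref{P2} is $\partial_t\Omega'+O(\delta\mathsf N)$ in $\HH_0(1/\kappa)$ of order $\nu-1$. The error is solenoidal and supported in $K_\ell$.

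The linearization of \eqref{P3} is $Lb'+O(\delta\mathsf N)$ in $\HH(1/\mu)$. Indeed, the term $\Pi(b^j\partial_jb')$ is $O(\delta\mathsf N)$ in $\HH_0(1/\kappa)$. Up to applications of $\Pi$, every other error is a coefficient of size $O(\delta)$ in $\mathbf A^1$ times one of the functions \eqref{terms} or one of
\[
b'\in\HH(1),\qquad\partial_\theta b'\in\HH(1/\jb m),\qquad e^{-t/2}\partial_\theta^{-1}\partial_jb'\in\HH(\jb m/\kappa).
\]
By \eqref{km}, these three spaces are contained in $\HH(1/\mu)$.

The system without the errors is triangular, and it is solved by \eqref{Hardy} and Lemma \ref{right}. For small $\delta$, iteration solves the full system. Averaging the third equation gives $\partial_t\Pi b'=0$, so $\Pi b'=0$. Outside $K_\ell$ this equation reads $\partial_tb'=g\partial_\theta^2b'$, and $b'$ does not enter the other equations there. So we may multiply $b'$ by a cut-off function of $r$ which equals $1$ on $K_\ell$ and is supported in $K_{\ell-h}$. This costs a factor $Ch^{-n}$.

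It remains to compare norms. We have $\|e^{\pm\ii\sigma_\xi}\|_{\mathbf A^1}\le Ce^{\sqrt{\jb k}}$, and $\log W$ differs from $\ell(t/2+\rho|k|+|m|)$ by $O(\sqrt{\jb k})$. Also $\sqrt{\jb k}\le ch\jb k+1/(ch)$ for every $c>0$. By Lemma \ref{calc}(a), the norms of $f$ used above are at most $e^{C/h}\|f\|_{\mathcal Y_{\ell+h,\nu}}$. Conversely, $e^{C/h}\mathsf N$ bounds the norm of $Z'$ in $\mathcal Y_{\ell-h/3,\nu}$ with $L^2$ in place of $L^\infty$ in time (disregarding supports). The equations give the same bound for $\partial_tZ'$ at level $\ell-2h/3$. Sobolev's inequality on the intervals $[t,t+1]$ then bounds $Z'$ in $L^\infty$ at this level, and the equations bound $\partial_tZ'$ in $L^\infty$ at level $\ell-h$.
\end{proof}

\subsection{Existence of a decaying profile}

\begin{proposition}\label{prof}
For small $a>0$ the profile system has a real solution $Z_0=(X_0,\Omega_0,b_0)$ which is $Ca$-small at level $5/4$. The maps $X_0(t)$ preserve volume, and $\Phi_a:=X_0(0)^{-1}$ satisfies \eqref{Phi}.
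\end{proposition}

\begin{proof}
We use Newton's method, starting from $Z^{(0)}=(\id,0,ae^{-t}\beta\cos\theta)$. Put $h_i=\frac1{24}(i+1)^{-2}$, $\ell_0=3/2$ and $\ell_{i+1}=\ell_i-3h_i>5/4$. Let $\epsilon^{(i)}$ be the norm of $\mathcal G(Z^{(i)})$ in $\mathcal Y_{\ell_i,n}$. Then $\epsilon^{(0)}\le Ca^2$.

Define $Z^{(i+1)}=Z^{(i)}+Z'$, where $Z'$ is the real part of the solution of $D\mathcal G(Z^{(i)})Z'=-\mathcal G(Z^{(i)})$ given by Proposition \ref{lin} with $\ell=\ell_i-h_i$ and $h=h_i$. Since $3|\xi|^{2/3}\le h\rho_0|\xi|+C/h^2$, this step increases the smallness constant at level $\ell_{i+1}$ by at most $e^{C/h_i^2}\epsilon^{(i)}$. In our spaces $\mathcal G$ loses derivatives only in $(y,\theta)$, and these cost a power of $1/h_i$. So Taylor's formula gives $\epsilon^{(i+1)}\le e^{C/h_i}(\epsilon^{(i)})^2$ as long as the iterates are $\delta$-small. By induction $\epsilon^{(i)}\le(Ca^2)^{2^i}$, and the total increase of the smallness constant is $O(a^2)$. The iterates converge to a solution $Z_0=Z^{(0)}+O(a^2)$ at level $5/4$.

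By \eqref{P1}, $\partial_t\det\nabla X_0=0$, and so $\det\nabla X_0=1$. Equations \eqref{P2} and \eqref{P1} give
\[
\Omega_0=\frac{a^2}4e^{-2t}\curl\dv(\beta\otimes\beta)+O(a^3e^{-t}),\qquad\partial_tX_0=\frac{a^2}4e^{-2t}\,\PP\dv(\beta\otimes\beta)+O(a^3e^{-t}).
\]
Integration over $(0,\infty)$ proves \eqref{Phi}.
\end{proof}

\section{Proof of the theorem on rearrangements}

Let $(v,\mathcal O)$ satisfy the assumptions of Theorem \ref{aux}. Then $\PP\mathfrak v\in\mathcal M$ for some $\mathfrak v=X_0(0)^*v+F$ with $F\in C_0^\infty(\Phi_a(\mathcal O))$. Take a smooth $\chi_2$ which vanishes near $\overline{\mathcal N}$ and has $\supp(1-\chi_2)\subset\Phi_a(\mathcal O)$. Take $\vartheta\in C_0^\infty(\Phi_a(\mathcal O)\setminus\overline{\mathcal N})$ with $\vartheta\ge0$ and $\int\vartheta=1$. Let $K\subset\Phi_a(\mathcal O)$ be the union of the supports of $F$, $1-\chi_2$ and $\vartheta$. We write $\equiv$ for equality modulo gradients and fields supported in $K$.

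Add to $\mathfrak v$ the field $(1-\chi_2)(\mathfrak p-\mathfrak v)+c\vartheta$, where $\mathfrak p$ is a trigonometric polynomial close to $\mathfrak v$ and the vector $c$ restores the zero mean. We then have
\[
\mathfrak v\in H^{n-1},\qquad\mathfrak v\equiv X_0(0)^*v,\qquad\PP\mathfrak v\in\mathcal M,
\]
and $\mathfrak v_s$ is holomorphic for $|\mathrm{Im}\,s|<4\rho_0$.

\subsection{The first step: a formal solution}

Call a function \emph{regular of order $\nu$} if, for some $\ell>1$, it is the sum of a function with finite norm $|\cdot|_{\ell,\nu}$ and a polynomial in $t$ whose coefficients have translates holomorphic in $H^\nu$ for $|\mathrm{Im}\,s|<2\ell\rho_0$. A bar will denote the polynomial part. Powers of $t$ in decaying terms are absorbed by decreasing $\ell$.

\begin{lemma}\label{formal}
There is $Z=\sum_{i=0}^{20}\eps^iZ_i$ which satisfies \eqref{Ge}, $\det\nabla X=1$, and
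\begin{equation}\label{match}
\nabla X^T\partial_tX\big|_{t=0}\equiv\eps^2X(0)^*v
\end{equation}
modulo $\eps^{21}$. For $i\ge1$, the functions $X_i,b_i$ and their time derivatives are regular of order $n-5i$, and $\Omega_i,\partial_t\Omega_i$ are regular of order $n-5i-1$. Each $b_i$ is supported in $K_1$. Moreover $\bar b_i=0$, $\bar Z_1=0$ and $\bar\Omega_2=\curl\mathfrak v$.
\end{lemma}

\begin{proof}
At order $i\ge1$ we have to solve $D\mathcal G(Z_0)Z_i=(f^1,f^2,f^3)$. The right side is determined by the earlier terms and is regular of the stated order. Its second component is a curl. Each term of $f^3$ contains a factor $b_{i'}$, so $f^3$ has no polynomial part and is supported in some $K_\ell$ with $\ell>1$.

Let $\mathfrak v_i\in H^{n-5i}$ be any field with zero mean and holomorphic translates. Let $\Omega^\circ$ be the regular primitive of $f^2$ with $\bar\Omega^\circ(0)=\curl\mathfrak v_i$, and put $X^\circ=\int_0^t(\mathcal K(\id)\bar\Omega^\circ+\bar f^1)$. Then
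\[
(f^1,f^2,f^3)-D\mathcal G(Z_0)(X^\circ,\Omega^\circ,0)\in\mathcal Y_{\ell,n-5i}
\]
for some $\ell>1$. Proposition \ref{lin} gives a solution $Z_i$ with $\bar X_i(0)=0$, $\bar\Omega_i(0)=\curl\mathfrak v_i$ and $\bar b_i=0$. We take $\mathfrak v_1=0$ and $\mathfrak v_2=\mathfrak v$. For $i=1,2$ the right side has no polynomial part, so $\bar Z_1=0$ and $\bar\Omega_2=\curl\mathfrak v$.

The determinant of $\nabla X$ does not depend on $t$, so it equals $\det\nabla\bar X(0)=1$. By Section \ref{deriv}, $\nabla X^T\Pi\mathcal R$ is a gradient. For $\Gamma=\nabla X^T\partial_tX$ this gives Kelvin's relation
\[
\partial_t\Gamma\equiv\eps^2\nabla X^T(A\nabla)^2\partial_tX .
\]
Also $\bar\Gamma_i(0)=\mathcal K(\id)\curl\mathfrak v_i=\PP\mathfrak v_i$. Integrating the decaying parts over $(0,\infty)$, we find
\[
\Gamma_0(0)\equiv\Gamma_1(0)\equiv0,\qquad\Gamma_i(0)\equiv\mathfrak v_i+N_i\quad(i\ge2),
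\]
where $N_i$ depends only on $Z_0,\dots,Z_{i-2}$. The velocity $\partial_tX_0\circ X_0^{-1}$ is harmonic outside $X_0(\mathcal N)$, so $N_2\equiv0$. Thus \eqref{match} holds up to order two. For $i\ge3$, the coefficient $M_i$ of $\eps^i$ in $\eps^2X(0)^*v$ also depends only on $Z_0,\dots,Z_{i-2}$. We take
\[
\mathfrak v_i=\chi_2(M_i-N_i)+c_i\vartheta\equiv M_i-N_i,
\]
with $c_i$ chosen to give zero mean. This field belongs to $H^{n-5i}$ and vanishes on $\mathcal N$, so it is invariant under $\tau_s$.
\end{proof}

\subsection{The second step: an approximate solution}

Now regard $Z$ as a function of small $\eps>0$, and let $0\le t\le T=6|\log\eps|$. Put
\[
J=\det\nabla X,\qquad U=\mathcal K(X)\Omega+J^{-1}\mathcal TX,\qquad u^{\rm ap}(t,X(t,x))=U(t,x,r/\eps).
\]
By the definition of $\mathcal K$ and the Piola identity, $u^{\rm ap}$ is exactly solenoidal and has zero mean. Both $J-1$ and $\partial_tX-\mathcal K(X)\Omega$ are $O(\eps^{21}T^C)$, together with their time derivatives. Let $P$ be the formal pressure of Section \ref{deriv}, truncated after the order $20$. Then $(U,P)$ satisfies the two-scale form of \eqref{NSe} with a residual $\mathcal E(t,x,\theta)$, and
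\begin{equation}\label{bounds}
\mathcal E=O(\eps^{19}),\qquad X-\id,\ \partial_tX,\ U=O(a),\qquad b,\ \partial_tb,\ U_\theta,\ \eps^{-1}P_\theta=O(ae^{-t/2}).
\end{equation}
Here the subscript $\theta$ denotes a derivative. These bounds hold with six derivatives in $(x,\theta)$, also after translation by complex $|s|\le\rho_0$. Once $\eps$ is small enough, the constants in the last two groups do not depend on $a$ or on $(v,\mathcal O)$, because the terms with $i\ge1$ carry a factor $\eps$.

Since $e^{-T/2}=\eps^3$, Lemma \ref{formal} gives $X(T)\to\id$, $\eps^{-2}\Omega(T)\to\curl\mathfrak v$ and $\eps^{-2}b(T)\to0$. Together with \eqref{match}, this yields
\begin{equation}\label{ends}
\eps^{-2}u^{\rm ap}(T)\to\PP\mathfrak v\ \text{ uniformly},\qquad X(0)^*\big(u^{\rm ap}(0)-\eps^2v\big)\equiv\mathfrak e,\quad\|\mathfrak e\|_{H^3}=O(\eps^{20}).
\end{equation}

\subsection{The third step: an exact solution}

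\begin{lemma}\label{exact}
There is $a_0>0$, depending only on $\mathcal N$ and $\beta$, such that for $a<a_0$ and all sufficiently small $\eps$ the system \eqref{NSe} has a strong solution $u$ on $[0,T]$ with zero mean and with
\[
X(0)^*\big(u(0)-\eps^2v\big)\equiv0,\qquad\|u(T)-u^{\rm ap}(T)\|_{L^\infty}=O(\eps^9).
\]
\end{lemma}

\begin{proof}
\emph{The unknowns.} The gradient of $u^{\rm ap}$ is of order $\eps^{-1}$. We absorb its large part by a shift $\eta$ of the phase. All functions are written in the label $x$, with $\theta=r/\eps$. Let $\nabla_X,\Delta_X$ be the physical gradient and Laplacian. The material derivative of $u^{\rm ap}$ is
\[
D_t=\partial_t+J^{-1}b^j\partial_j+\eps\,\mathbf e\cdot\nabla,\qquad\mathbf e=O(ae^{-t/2}).
\]
We seek $u=u^{\rm ap}+u'$ with pressure $P+\eps^{-1}\eta P_\theta+\pi$, where
\[
u'=\eps^{-1}\eta U_\theta+w,\qquad w=J^{-1}\nabla X\big(z+(\partial_r\eta)b^j\partial_j-(b^j\partial_j\eta)\partial_r\big),\qquad\dv z=0 .
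\]
The field $u'$ is solenoidal in the physical variables, as one sees by replacing $b$ in \eqref{B} with $\eps^{-1}\eta b_\theta$.

Differentiation in $\theta$ shows that $(U_\theta,P_\theta)$ solves the system linearized at $u^{\rm ap}$, with residual $\mathcal E_\theta$. Further, $(w,\nabla_X)u^{\rm ap}=\eps^{-1}(w\cdot\nabla_Xr)U_\theta+(w,\nabla_X')U$, where the prime means that $\theta$ is held fixed. Let $\chi_1\in C_0^\infty(I_1)$ equal $1$ on $K_1$. The terms proportional to $\eps^{-1}U_\theta$ cancel if $D_t\eta-\eps^2\Delta_X\eta+\chi_1w\cdot\nabla_Xr=0$. Since $w\cdot\nabla_Xr=J^{-1}(z^r-b^j\partial_j\eta)$, this condition reads
\begin{equation}\label{eta}
\partial_t\eta+\eps\,\mathbf e\cdot\nabla\eta-\eps^2\Delta_X\eta+J^{-1}\chi_1z^r=0 .
\end{equation}
What remains of \eqref{NSe} is
\begin{multline}\label{w}
D_tw-\eps^2\Delta_Xw+(w,\nabla_X')U+\nabla_X\pi\\
=2\eps(\nabla_X\eta,\nabla_X)U_\theta-\eps^{-1}P_\theta\nabla_X\eta-\eps^{-1}\eta\mathcal E_\theta-\mathcal E-(u',\nabla_X)u' .
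\end{multline}
Multiply \eqref{w} by $\nabla X^T$, apply $\PP$, and substitute $\partial_t\eta$ from \eqref{eta}. The coefficient of $\partial_tz$ is then the operator $\mathsf G=\PP J^{-1}\nabla X^T\nabla X=1+O(a)$ on solenoidal fields, and we invert it. Put
\[
\zeta=a^{1/2}e^{-t/4}\eta,\qquad\mathbf U=(z,\zeta),\qquad\|\mathbf U\|_{(i)}=\|(1-\eps^2\Delta)^{i/2}(z,\zeta,\nabla\zeta)\|_{L^2}.
\]
The maps $\tau_s$ act on $\mathbf U$ by pull-back, and the fields $Y_j$ act by Lie derivatives.

\emph{The form of the system.} Since $\dv z=0$, we have $\partial_rz^r=-z^r/r-\partial_jz^j$. So $\nabla(\chi_1z^r)$ is a combination of $z$, $Y_1z$, $Y_2z$ with smooth coefficients. In the equation for $\zeta$ the term with $\chi_1z^r$ has the factor $a^{1/2}e^{-t/4}$, and we write it by means of the identity $f=(1-\Delta)^{-1}(f-\dv\nabla f)$. In the linear part of the equation for $z$, every term with $\eta$ has a coefficient $O(ae^{-t/2})$, which is $O(a^{1/2}e^{-t/4})$ in terms of $\zeta$. In the linear parts of both equations, $(z,\zeta,\nabla\zeta)$ is differentiated either at most twice by $\eps\nabla$, or once by some $Y_j$. Thus the system becomes
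\begin{equation}\label{U}
\partial_t\mathbf U-\eps^2\Delta\mathbf U+(0,\zeta/4)=\mathcal Q\mathbf U+e^{-t/4}\mathcal Q^jY_j\mathbf U+\mathcal Q'(\mathbf U,\mathbf U)+\mathbf f,
\end{equation}
where, by \eqref{bounds},
\begin{gather*}
\|\mathcal Q\mathbf U\|_{(1)}\le Ca^{1/2}\|\mathbf U\|_{(3)},\qquad\|\mathcal Q^j\mathbf U\|_{(2)}\le Ca^{1/2}\|\mathbf U\|_{(2)},\\
\|\mathcal Q'(\mathbf U,\tilde{\mathbf U})\|_{(1)}\le C_a\eps^{-8}\|\mathbf U\|_{(2)}\|\tilde{\mathbf U}\|_{(2)},\qquad\|\mathbf f\|_{(1)}=O(\eps^{19}).
\end{gather*}
In the third bound, each factor $u'$ costs $\eps^{-1}e^{T/4}=\eps^{-5/2}$, the derivative costs $\eps^{-1}$, and Sobolev's inequality costs $\eps^{-3/2}$.

The conjugates of all these operators by $\tau_s$, and the translates of $\mathbf f$, extend holomorphically to $|s|\le\rho_0$ with the same bounds. For the coefficients this follows from \eqref{bounds}, since $\tau_s$ preserves $r$. For $\PP$ and $(1-\Delta)^{-1}$ it follows from a Neumann series, since the pulled back metric is close to the flat one.

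\emph{The estimate.} Let $\varrho(t)=\rho_1(1+e^{-t/4})$ with $\rho_1\ll\rho_0$. For $\alpha\in\mathbb Z_+^2$ put
\[
\mathbf U_\alpha=e^{-t}\varrho^{|\alpha|}Y^\alpha\mathbf U/\alpha!,\qquad\omega_\alpha=(1+|\alpha|)^{1/2}e^{-t/8},
\]
and, with time norms taken over $(0,T)$,
\[
[\mathbf U]=\sum_\alpha\Big(\|\mathbf U_\alpha\|_{L^\infty_t(2)}+\|\mathbf U_\alpha\|_{L^2_t(3)}+\|\omega_\alpha\mathbf U_\alpha\|_{L^2_t(2)}\Big).
\]
Suppose that the left side of \eqref{U} equals $\mathbf g+\mathbf h$. We claim that
\begin{equation}\label{energy}
[\mathbf U]\le C\sum_\alpha\Big(\|\mathbf U_\alpha(0)\|_{(2)}+\|\mathbf g_\alpha\|_{L^2_t(1)}+\|\omega_\alpha^{-1}\mathbf h_\alpha\|_{L^2_t(2)}\Big).
\end{equation}
Indeed, $Y^\alpha\mathbf U/\alpha!$ are the Taylor coefficients in $s$ of the pull-back of $\mathbf U$. The conjugate of $\eps^2\Delta$ differs from $\eps^2\Delta$ by a bounded holomorphic family of operators from the norm $(3)$ to the norm $(1)$, which vanishes at $s=0$. So the $\mathbf U_\alpha$ satisfy a triangular system whose diagonal part is
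\[
\partial_t+1-\eps^2\Delta+|\alpha||\varrho'|/\varrho+\mathrm{diag}(0,1/4),\qquad|\varrho'|/\varrho\ge e^{-t/4}/8 .
\]
Apply the energy estimate in the norm $(2)$ and sum over $|\alpha|\le N$. By Cauchy's inequalities, the off-diagonal terms contribute at most $C\rho_1$ times the left side. We fix $\rho_1$ small and let $N\to\infty$. This proves \eqref{energy}.

We take $\mathbf h=e^{-t/4}\mathcal Q^jY_j\mathbf U$ and put the other terms of \eqref{U} in $\mathbf g$. The operators act on Taylor coefficients by convolution with geometrically decreasing sequences. Moreover $(Y_j\mathbf U)_\alpha=(\alpha_j+1)\varrho^{-1}\mathbf U_{\alpha+e_j}$, and $\omega_\alpha$ increases with $\alpha$. Since $e^T=\eps^{-6}$, the contribution of $\mathbf g$ and $\mathbf h$ to \eqref{energy} is at most
\[
Ca^{1/2}\rho_1^{-1}[\mathbf U]+C_a\eps^{-14}[\mathbf U]^2+O(\eps^{19}),
\]
and differences are estimated in the same way. Choose $a_0$ so that the first coefficient is less than $1/4$. If the initial term in \eqref{energy} is $O(\eps^{19})$, the contraction principle gives a solution with $[\mathbf U]=O(\eps^{19})$. Then $u\in C([0,T];H^2)$ solves \eqref{NSe}, and
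\[
\|u'(T)\|_{L^\infty}\le C_a\,\eps^{-3/2}\eps^{-5/2}\eps^{-6}[\mathbf U]=O(\eps^9).
\]

\emph{The initial datum.} We take $\eta(0)=0$ and $z(0)=-\mathsf G^{-1}\PP(\chi_2\mathfrak e+c\vartheta)$. The integral of $u'(0)$ in the physical variables equals $-\int A(\chi_2\mathfrak e+c\vartheta)\,dx$, so it vanishes for some vector $c=O(\eps^{20})$. The field $\chi_2\mathfrak e+c\vartheta$ is invariant under $\tau_s$, and hence the initial term in \eqref{energy} is $O(\eps^{20})$. Finally, $X(0)^*u'(0)\equiv\mathsf Gz(0)\equiv-\mathfrak e$. By \eqref{ends}, $X(0)^*(u(0)-\eps^2v)\equiv0$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{aux}]
Let $w_\eps=\eps^{-2}u(0)$. By Lemma \ref{exact}, $w_\eps=\PP(v+F_\eps)$ with a continuous $F_\eps$ supported in $X(0)(K)$. Since $X(0)\to\Phi_a^{-1}$, this set lies in $\mathcal O$ for small $\eps$. By Lemma \ref{exact} and \eqref{ends},
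\[
\mathbf S_{\eps^2T}\,w_\eps=\eps^{-2}u(T)\longrightarrow\PP\mathfrak v\in\mathcal M,\qquad\eps^2T\to0 .
\]
By \eqref{weak}, $w_\eps\in\mathcal M$ for small $\eps$. So the pair $(v,\mathcal O)$ is controllable.
\end{proof}

\end{document}
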